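# A short proof of strong convergence of an inertial subgradient extragradient method for variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47H09, 47H10, 47J25

**Keywords:** Strong convergence; Subgradient extragradient method; Pseudo-monotone operator; Quasi-nonexpansive mapping; Demiclosedness

## Abstract

We give a short, self-contained proof that the inertial subgradient extragradient method of Guo, Cai and Tan converges strongly, under their parameter conditions, to the minimum-norm common solution of a variational inequality and a fixed point problem in a real Hilbert space, provided a common solution exists. The operator is Lipschitz continuous on the space, and pseudo-monotone and sequentially weakly continuous on the feasible set. The mapping $T$ is nonexpansive or, more generally, quasi-nonexpansive with $I-T$ demiclosed at zero. The proof evaluates one inequality along one subsequence. It needs no preliminary bound on the iterates, no recursion lemma and no division into cases. Demiclosedness is not stated in the original paper, and an example shows that the quasi-nonexpansive version of the theorem is false without it.

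## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and $P_C$ is the metric projection onto $C$. For an operator $F:\mathcal H\to\mathcal H$, the variational inequality problem asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge 0,\quad \forall x\in C. \tag{1}$$

We write $\mathrm{VI}(C,F)$ for its solution set. The extragradient method of Korpelevich [1] treats (1) with two projections onto $C$ per iteration. Censor, Gibali and Reich [2] replaced the second one by a projection onto a half-space:

$$\begin{cases} t_n=P_C(x_n-\tau Fx_n),\\ T_n=\{x\in\mathcal H\mid \langle x_n-\tau Fx_n-t_n,x-t_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(x_n-\tau Ft_n).\end{cases}$$

This scheme converges weakly when $F$ is monotone and $L$-Lipschitz continuous, $0<\tau<1/L$, and (1) is solvable.

Given also a mapping $T:\mathcal H\to\mathcal H$ with fixed point set $\mathrm{Fix}(T)$, one may look for a point of

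$$\Omega:=\mathrm{VI}(C,F)\cap\mathrm{Fix}(T).$$

Kraikaew and Saejung [3] obtained strong convergence to such a point, for monotone $F$, by adding a Halpern step. Guo, Cai and Tan [4] considered pseudo-monotone $F$ and combined inertia, two proportional adaptive step sizes and a Mann-type step (Algorithm 1 below). Their Theorem 1 asserts strong convergence to the point of $\Omega$ of least norm.

The proof in [4] first bounds the iterates, then derives a residual estimate and a separate recursion, and finally treats two cases using the lemmas of Xu [5] and Maingé [6]. For the identification of weak cluster points it refers to [7]. The shortest approach we know for methods of this type uses the lemma of Saejung and Yotkaew [8]; see, for example, Tan, Liu and Qin [9]. It moves the two cases into that lemma, but keeps the boundedness argument and both estimates. For pseudo-monotone $F$, weak cluster points are usually identified as in [10,11], by separating the case where $F$ vanishes at the limit and otherwise perturbing the test point along $Ft_n/\|Ft_n\|^2$.

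The purpose of this paper is to remove these steps. If the distance from the iterates to the expected limit does not tend to zero, then along some subsequence it stays away from zero and decreases by at most $o(\alpha_n)$ in one step, where $\alpha_n$ is the anchoring parameter. On this subsequence a single inequality gives boundedness, vanishing residuals and a contradiction. Weak cluster points are identified with one fixed test point on a segment in $C$. As a result, $F$ need only be pseudo-monotone on $C$, rather than on $\mathcal H$ as in [4].

The hypothesis on $T$ needs a comment. The statement of [4, Theorem 1] does not specify it. Section 3 of that paper introduces $T$ as nonexpansive, while the abstract and the proof call it quasi-nonexpansive. We prove the theorem for every nonexpansive $T$, and for every quasi-nonexpansive $T$ such that $I-T$ is demiclosed at zero, which is the assumption made in [3]. The proof in [4] uses demiclosedness when it concludes that a weak cluster point is fixed by $T$; the lemma cited at that step concerns only mappings of the form $P_C(I-\rho F)$. Section 4 shows that the assertion is false for general quasi-nonexpansive $T$.

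## 2. Preliminaries

The symbol $\rightharpoonup$ denotes weak convergence. Besides the standard facts on weak convergence in Hilbert space, we use the identity

$$\|(1-\gamma)u+\gamma v\|^2=(1-\gamma)\|u\|^2+\gamma\|v\|^2-\gamma(1-\gamma)\|u-v\|^2 \tag{2}$$

and the following property of the projection onto a nonempty closed convex set $D$:

$$\langle u-P_Du,\;v-P_Du\rangle\le0,\quad \forall u\in\mathcal H,\ v\in D. \tag{3}$$

The operator $F$ is *pseudo-monotone on $C$* if

$$\langle Fu,v-u\rangle\ge0\ \Rightarrow\ \langle Fv,v-u\rangle\ge0,\quad\forall u,v\in C.$$

It is *sequentially weakly continuous on $C$* if $u_k\in C$ and $u_k\rightharpoonup u$ imply $Fu_k\rightharpoonup Fu$. Since weakly convergent sequences are bounded, it is equivalent to require this on bounded subsets of $C$, as in [4].

The mapping $T$ is *quasi-nonexpansive* if $\mathrm{Fix}(T)\neq\emptyset$ and $\|Tu-p\|\le\|u-p\|$ for all $u\in\mathcal H$ and $p\in\mathrm{Fix}(T)$. We say that $I-T$ is *demiclosed at zero* if $u_k\rightharpoonup q$ and $u_k-Tu_k\to0$ imply $Tq=q$. A nonexpansive mapping with a fixed point has both properties. The first is immediate. The second is Browder's principle [12]: for such a sequence, $\|u_k-Tq\|\le\|u_k-q\|+o(1)$, and hence

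$$\|q-Tq\|^2=\|u_k-Tq\|^2-\|u_k-q\|^2-2\langle u_k-q,q-Tq\rangle\le o(1).$$

The first lemma is classical (see [13] for the part concerning $F$). It ensures that a nonempty $\Omega$ has a unique point of least norm.

**Lemma 1.** *If $F$ is continuous and pseudo-monotone on $C$, and $T$ is quasi-nonexpansive, then $\Omega$ is closed and convex.*

**Proof.** Both sets are intersections of closed convex sets:

$$\mathrm{Fix}(T)=\bigcap_{x\in\mathcal H}\{p\mid\|Tx-p\|^2\le\|x-p\|^2\},\qquad \mathrm{VI}(C,F)=\bigcap_{x\in C}\{p\in C\mid\langle Fx,x-p\rangle\ge0\}.$$

Here each inequality is affine in $p$. The inclusions "$\subset$" follow from the definitions. For "$\supset$", take $x=p$ in the first formula. In the second, replace $x$ by $p+s(x-p)$, divide by $s$ and let $s\downarrow0$. □

**Lemma 2.** *Let $F$ be pseudo-monotone and sequentially weakly continuous on $C$. If $t_k\in C$, $t_k\rightharpoonup q$ and $\liminf_k\langle Ft_k,x-t_k\rangle\ge0$ for every $x\in C$, then $q\in\mathrm{VI}(C,F)$.*

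**Proof.** We have $q\in C$. Suppose that $\langle Fq,x-q\rangle<0$ for some $x\in C$. Fix $s\in(0,1)$ so small that $y=q+s(x-q)\in C$ satisfies $\langle Fy,x-q\rangle<0$, that is, $\langle Fy,q-y\rangle>0$. For large $k$ we then have $\langle Fy,t_k-y\rangle>0$, so $\langle Ft_k,t_k-y\rangle\ge0$ by pseudo-monotonicity. Therefore

$$(1-s)\langle Fq,x-q\rangle=\lim_k\langle Ft_k,x-y\rangle\ge\liminf_k\langle Ft_k,x-t_k\rangle\ge0,$$

a contradiction. □

**Lemma 3.** *Let $d_n\ge0$, $\alpha_n>0$ and $\sum_n\alpha_n=\infty$. If $d_n\not\to0$, then there are $\varepsilon>0$ and indices $n_1<n_2<\cdots$ such that*

$$d_{n_k+1}\ge\varepsilon\quad\text{and}\quad d_{n_k}\le d_{n_k+1}+\alpha_{n_k}/k,\quad\forall k\ge1.$$

**Proof.** Choose $\varepsilon>0$ with $d_m\ge\varepsilon$ for infinitely many $m$. It suffices to find, for any $k$ and $N$, an index $n\ge N$ with $d_{n+1}\ge\varepsilon$ and $d_n\le d_{n+1}+\alpha_n/k$. If there is none, then for all $n\ge N$,

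$$d_{n+1}\ge\varepsilon\ \Rightarrow\ d_n>d_{n+1}+\alpha_n/k>\varepsilon.$$

Applying this backwards from any $m>N$ with $d_m\ge\varepsilon$ gives $d_N>(\alpha_N+\dots+\alpha_{m-1})/k$. This is impossible for large $m$. □

## 3. Main results

We work under the following assumptions.

**Condition 1.** The set $C\subset\mathcal H$ is nonempty, closed and convex.

**Condition 2.** The operator $F:\mathcal H\to\mathcal H$ is $L$-Lipschitz continuous on $\mathcal H$, and pseudo-monotone and sequentially weakly continuous on $C$.

**Condition 3.** The set $\Omega$ is nonempty, and $T:\mathcal H\to\mathcal H$ is quasi-nonexpansive with $I-T$ demiclosed at zero (for instance, $T$ is nonexpansive).

The parameters $\alpha_n\in(0,1)$, $\beta_n$ and $\theta_n\ge0$ satisfy, for some constants $a$ and $b$,

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad 0<a<\beta_n<b\le1-\alpha_n,\qquad\frac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0. \tag{4}$$

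The method is Algorithm 2 of [4], with the initial step size denoted by $\tau_1$.

---

**Algorithm 1**

**Initialization:** Choose $\tau_1>0$, $0<\mu<\eta\le1$ and $x_0,x_1\in\mathcal H$. For $n\ge1$, carry out the following steps.

**Step 1.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Put

$$t_n=P_C\Big(w_n-\frac{\tau_n}{\eta}Fw_n\Big),\qquad z_n=P_{T_n}(w_n-\tau_nFt_n),$$

where $T_n=\{x\in\mathcal H\mid\langle w_n-\frac{\tau_n}{\eta}Fw_n-t_n,x-t_n\rangle\le0\}$. With $\Delta_n=\|w_n-t_n\|^2+\|z_n-t_n\|^2$, put

$$\tau_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu\Delta_n}{2\langle Fw_n-Ft_n,z_n-t_n\rangle},\,\tau_n\Big\},&\text{if }\langle Fw_n-Ft_n,z_n-t_n\rangle>0,\\[2mm] \tau_n,&\text{otherwise.}\end{cases} \tag{5}$$

**Step 3.** Put $x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nTz_n$.

---

By (3), $C\subset T_n$. The next lemma is the part of [4, Lemmas 7 and 8] that we need, with a direct proof.

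**Lemma 4.** *Under Conditions 1–3, the sequence $\{\tau_n\}$ has a positive limit, and for every $p\in\Omega$,*

$$\|z_n-p\|^2\le\|w_n-p\|^2-\Big(\eta-\frac{\mu\tau_n}{\tau_{n+1}}\Big)\Delta_n. \tag{6}$$

**Proof.** Since $2\langle Fw_n-Ft_n,z_n-t_n\rangle\le L\Delta_n$, the non-increasing sequence $\{\tau_n\}$ is bounded below by $\min\{\tau_1,\mu/L\}$. This proves the first assertion.

Pseudo-monotonicity gives $\langle Ft_n,t_n-p\rangle\ge0$. Using in turn (3) with $p\in T_n$, this inequality, the relation $z_n\in T_n$, and (5), we get

$$\begin{aligned}
2\langle w_n-z_n,z_n-p\rangle&\ge2\tau_n\langle Ft_n,z_n-p\rangle\\
&\ge2\tau_n\langle Ft_n,z_n-t_n\rangle\\
&\ge2\eta\langle w_n-t_n,z_n-t_n\rangle-2\tau_n\langle Fw_n-Ft_n,z_n-t_n\rangle\\
&\ge\eta\big(\Delta_n-\|w_n-z_n\|^2\big)-\frac{\mu\tau_n}{\tau_{n+1}}\Delta_n.
\end{aligned}$$

The left side equals $\|w_n-p\|^2-\|z_n-p\|^2-\|w_n-z_n\|^2$. As $\eta\le1$, (6) follows. □

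**Theorem 1.** *Under Conditions 1–3 and (4), the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $p=P_\Omega0$, the point of $\Omega$ of least norm.*

**Proof.** The point $p$ exists by Lemma 1. Write

$$d_n=\|x_n-p\|,\qquad\lambda_n=\frac{\alpha_n}{1-\alpha_n},\qquad r_n=\Delta_n+\|w_n-Tz_n\|^2.$$

The proof consists of two claims.

**Claim 1.** *There is $c>0$ such that, for all large $n$,*

$$d_{n+1}^2+2\lambda_n\langle x_{n+1},x_{n+1}-p\rangle+c\,r_n\le\|w_n-p\|^2. \tag{7}$$

Let $\gamma_n=\beta_n/(1-\alpha_n)\in(a,1)$. Dividing Step 3 by $1-\alpha_n$ gives

$$(1+\lambda_n)x_{n+1}=(1-\gamma_n)w_n+\gamma_nTz_n. \tag{8}$$

By (2), the bound $\|Tz_n-p\|\le\|z_n-p\|$, and (6),

$$\begin{aligned}
d_{n+1}^2+2\lambda_n\langle x_{n+1},x_{n+1}-p\rangle&\le\|(1+\lambda_n)x_{n+1}-p\|^2\\
&\le\|w_n-p\|^2-\gamma_n\Big(\eta-\frac{\mu\tau_n}{\tau_{n+1}}\Big)\Delta_n-\gamma_n(1-\gamma_n)\|w_n-Tz_n\|^2.
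\end{aligned}$$

The last two coefficients have lower limits at least $a(\eta-\mu)>0$ and $a(1-b)>0$, respectively. This proves (7).

**Claim 2.** *$d_n\to0$.*

Suppose not, and take $\varepsilon$ and $\{n_k\}$ from Lemma 3. From now on $n$ runs through this subsequence, so $d_{n+1}\ge\varepsilon$. By Lemma 3, (4) and $\alpha_n\le\lambda_n$, there are numbers $0\le\delta_n\to0$ with

$$\|w_n-p\|\le d_n+\theta_n\|x_n-x_{n-1}\|\le d_{n+1}+\delta_n\lambda_n.$$

Insert this in (7), cancel $d_{n+1}^2$ and divide by $\lambda_n$. Since $\langle x_{n+1},x_{n+1}-p\rangle=d_{n+1}^2+\langle p,x_{n+1}-p\rangle$, we obtain

$$2d_{n+1}^2+2\langle p,x_{n+1}-p\rangle+\frac{c\,r_n}{\lambda_n}\le2\delta_nd_{n+1}+\delta_n^2\lambda_n. \tag{9}$$

Dividing (9) by $2d_{n+1}\ge2\varepsilon$ shows that $d_{n+1}\le\|p\|+o(1)$. Thus $x_{n+1}$ is bounded, the right side of (9) tends to zero, and $r_n=O(\lambda_n)\to0$.

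Pass to a further subsequence with $x_{n+1}\rightharpoonup q$. As $r_n\to0$, the distances between $w_n$, $t_n$, $z_n$ and $Tz_n$ tend to zero, and by (8) all four sequences converge weakly to $q$. Demiclosedness gives $Tq=q$. Moreover, each $x\in C$ lies in $T_n$, so

$$\langle Ft_n,x-t_n\rangle\ge\Big\langle Ft_n-Fw_n+\frac{\eta}{\tau_n}(w_n-t_n),\,x-t_n\Big\rangle\ge-\Big(L+\frac{\eta}{\tau_n}\Big)\|w_n-t_n\|\,\|x-t_n\|\to0.$$

Lemma 2 gives $q\in\mathrm{VI}(C,F)$. Hence $q\in\Omega$, and $\langle p,q-p\rangle\ge0$ by (3). But passing to the limit in (9) yields $\varepsilon^2+\langle p,q-p\rangle\le0$, a contradiction. □

**Remark 1.** The ingredients have the following antecedents.

1. Selecting indices at which the error almost fails to decrease is an idea of Maingé [6], developed by Saejung and Yotkaew [8]; see also [14, Lemma 3.1]. Lemma 3 is a variant that assumes no recursion and has tolerance $o(\alpha_n)$ in place of the $o(1)$ in [8]. This finer tolerance survives the division by $\lambda_n$, which is why (9) alone completes the proof.
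2. Estimates of the type (7), which retain the inner product coming from the anchoring term, appear in Maingé's analysis of the extragradient-viscosity method [15].
3. The conclusion of Lemma 2 is known for operators that are pseudo-monotone on $\mathcal H$; see the proof of [11, Theorem 2.1]. Our argument adapts Minty's device of testing on a segment, as used in [13] and, for quasi-monotone operators, in [16].

## 4. An example

We close by showing that demiclosedness cannot be deleted from Condition 3, even on the real line.

**Example 1.** Let $\mathcal H=C=\mathbb R$, $F=0$ and

$$Tx=\begin{cases}x/2,&x<0,\\ 1,&x\ge0.\end{cases}$$

Then $\Omega=\mathrm{Fix}(T)=\{1\}$ and $|Tx-1|\le|x-1|$ for all $x$, so $T$ is quasi-nonexpansive. The sequence $-1/k$ shows that $I-T$ is not demiclosed at zero.

Take $x_0=x_1=-1$, $\alpha_n=1/(n+3)$, $\beta_n=1/2$, any admissible $\tau_1,\mu,\eta$, and

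$$\theta_n=\min\Big\{\frac16,\ \frac{\alpha_n^2}{|x_n-x_{n-1}|}\Big\},$$

with $\theta_n=1/6$ when $x_n=x_{n-1}$. This is an instance of the rule in [4, Remark 1]. Conditions 1–3 of [4] hold, as do its parameter conditions, with $a=1/4$ and $b=3/4$. Since $F=0$, we have $z_n=t_n=w_n$.

We show by induction that $x_n\le x_{n-1}/4<0$. This holds for $n=1$. If it holds for $n$, then $x_n-x_{n-1}\le-3x_n$, so $w_n\le(1-3\theta_n)x_n\le x_n/2<0$. Consequently

$$x_{n+1}=\Big(\frac34-\alpha_n\Big)w_n\le\frac{w_n}{2}\le\frac{x_n}{4}<0.$$

All iterates are therefore negative, and $\{x_n\}$ does not converge to the only point of $\Omega$.
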